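# The Cheapest Label That Makes a Gaussian Mixture Gaussian

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite Gaussian mixture $X$ in $\mathbb R^d$ becomes exactly Gaussian once its component label $T$ is known, and posterior sampling conveys this label at rate $I(X;T)$. We ask whether a different label can do the same at a lower rate. Let $\Gamma(X)$ be the least $I(X;W)$ over all $W$ given which $X$ is Gaussian. We prove that $\Gamma(X)=I(X;T)$ for every two-component mixture in every dimension, and for mixtures whose components share a covariance or overlap sufficiently little. With three components the equality can fail by an unbounded factor. For $K\ge3$ components we prove $\Gamma(X)\ge c_{K,d}\,I(X;T)^K$ and show that the exponent $K$ cannot be lowered. We also construct scalar mixtures with $I(X;T)=(1-o(1))\log K$ and $\Gamma(X)\to0$. Finally, for every scalar mixture with unequal variances, a change of label strictly lowers the total rate of Gibbs relabeling at each distortion strictly between the smallest and the mean component variance.

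## I. Introduction

Many codes for Gaussian mixture models (GMMs) work in two stages: they describe a class label, and then apply a Gaussian code matched to the class [2], [3]. Wang and Gündüz [1] showed that this architecture is exactly optimal at small mean-squared error if the label is drawn from its posterior and conveyed by channel simulation. Their Gibbs-relabeling method (GRM) pays $I(X;T)$ for the label at every distortion, and therefore cannot reach lower rates.

The second stage of GRM uses only one property of $T$, namely that $X$ is Gaussian given $T$. This raises a question: is the label that generated the mixture the cheapest label with this property? We call the least possible cost the *Gaussianization rate* $\Gamma(X)$.

Among labels with finitely many values the answer is yes, because finite GMMs are identifiable [4]. However, general location-scale mixtures of Gaussians are not identifiable [5]. The obvious alternative representations split a component into narrower ones, which raises the cost. The issue is whether pieces of different components can be reassembled into Gaussians that are wider on average.

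We know of no earlier study of $\Gamma$. Its definition resembles Wyner's common information [6], with conditional Gaussianity in place of conditional independence. The corresponding problem for conditional *uniformity* is solved by level sets and leads to the layered entropy [7], [8]. In variational inference, Lange *et al.* [9] trade the mutual information of an infinite mixture against its approximation error, and Alemi *et al.* [10] study the rate of a latent variable against its log-loss.

Our contributions are the following.

- We show that $\Gamma(X)$ is the least label rate after which a Gaussian second stage loses nothing at high resolution. Neither long blocks nor a vanishing departure from Gaussianity lowers it (Proposition 1).
- We prove that $T$ is cheapest for scalar mixtures with $\mu_k=a+b\sigma_k+c\sigma_k^2$ and $bc\ge0$. In every dimension, $T$ is cheapest for two components, for a common covariance, and for sufficiently small overlaps (Theorems 1–3).
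- We determine the worst-case power law. For every $K\ge3$, the rate $\Gamma(X)$ can be of order $I(X;T)^K$ and, in fixed dimension, no smaller (Theorem 4). For large $K$, the saving can be $(1-o(1))\log K$ nats (Proposition 3).
- For every scalar mixture with unequal variances, we strictly improve the GRM rate throughout $\min_k\sigma_k^2<D<\sum_k\pi_k\sigma_k^2$ by changing only the label (Theorem 5).

Several tools are borrowed. The case $b=c=0$ of Theorem 1 rests on the familiar fact that the expected log-magnitude of a Gaussian is smallest at zero mean (cf. [11]). Lemma 4 is an inverse bound of a type known for over-fitted mixtures [12]–[15], and we claim no novelty for its exponent. We prove the uniform version that we need, using the zero count of [16] and differential operators as in [17]. Lemma 5 adapts Lindsay's moment-matrix argument [18].

Section II defines $\Gamma$. Section III treats mixtures for which $T$ is cheapest, and Section IV constructs better labels and bounds their gain. Section V concludes.

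## II. Problem Formulation

### A. Source and Labels

The source $X\in\mathbb R^d$ has density $f=\sum_{k=1}^K\pi_kg_k$, where $\pi_k>0$ and $g_k=\mathcal N(\mu_k,\Sigma_k)$ with $\Sigma_k\succ0$. Its generating label is $T$. When $d=1$, the variances are written $\sigma_k^2$.

We write $\varphi_s$ for the density of $\mathcal N(0,s)$, $Z$ for a standard normal variable, and $\mathrm{KL}$ for relative entropy. Rates are in nats. The constant $C$ may change from line to line.

A *label* is a random element $W$ of a standard Borel space, jointly distributed with $X$, with $I(X;W)<\infty$. Let $\mu_W$ and $\Sigma_W$ be the conditional mean and covariance of $X$. Then $\Sigma_W\succ0$ almost surely. Put $g_W=\mathcal N(\mu_W,\Sigma_W)$ and
$$
\mathcal E(W):=\mathbb E\,\mathrm{KL}(P_{X|W}\Vert g_W),
$$
so that
$$
I(X;W)=h(X)-\tfrac12\mathbb E\log\det(2\pi e\,\Sigma_W)+\mathcal E(W).\tag{1}
$$
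We call $W$ *Gaussianizing* if $\mathcal E(W)=0$, and define
$$
\Gamma(X):=\inf\{I(X;W):W\text{ is Gaussianizing}\}.
$$

By Bayes' rule, any representation of $f$ as a mixture of Gaussians with integrable log-determinant defines a Gaussianizing label. By (1), computing $\Gamma$ amounts to maximizing $\mathbb E\log\det\Sigma_W$ over these representations. We say that $T$ is *cheapest* if $\Gamma(X)=I(X;T)$. Both quantities are invariant under invertible affine maps of $X$.

### B. Operational Meaning

Channel simulation with common randomness conveys any label at asymptotic rate $I(X;W)$, whatever its alphabet [19]. Reverse water-filling on the eigenvalues $\lambda_{W,m}$ of $\Sigma_W$ then gives the total rate
$$
R_W(D):=I(X;W)+\tfrac12\mathbb E\sum_{m=1}^d\log^+\frac{\lambda_{W,m}}{\theta},
\qquad
D=\mathbb E\sum_{m=1}^d\min(\lambda_{W,m},\theta).
$$
The GRM rate is $R_T(D)$. By (1),
$$
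R_W(D)=h(X)+\mathcal E(W)-\tfrac12\mathbb E\sum_m\log\bigl(2\pi e\min(\lambda_{W,m},\theta)\bigr).\tag{2}
$$
Let $R(D)$ denote the rate-distortion function of $X$.

**Proposition 1 (Meaning of $\Gamma$).**

1. For every label, $R_W(D)-R(D)\to\mathcal E(W)$ as $D\downarrow0$.
2. The infimum defining $\Gamma(X)$ is attained.
3. If $W_n$ is a label of the i.i.d. block $X^n\in\mathbb R^{nd}$ and $\mathcal E(W_n)=o(n)$, then $\liminf_n\frac1nI(X^n;W_n)\ge\Gamma(X)$.

*Proof.* 1) For small $D$, we have $R(D)=h(X)-\frac d2\log(2\pi eD/d)$ [1, Cor. 2]. Hence
$$
R_W(D)-R(D)=\mathcal E(W)+\frac d2\log\frac{D}{d\theta}+\frac12\mathbb E\sum_m\log^+\frac{\theta}{\lambda_{W,m}}.
$$
Each $\log\lambda_{W,m}$ is integrable, by (1) and $\mathbb E\operatorname{tr}\Sigma_W<\infty$. The last two terms therefore vanish as $\theta\downarrow0$, by dominated convergence.

2) Consider labels $V_j$ of $X$ with $\mathcal E(V_j)\to0$ and $I(X;V_j)\to I_\infty<\infty$. Since
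$$
\mathbb E\bigl[\|\mu_{V_j}\|^2+\operatorname{tr}\Sigma_{V_j}\bigr]=\mathbb E\|X\|^2,
$$
a subsequence of $(\mu_{V_j},\Sigma_{V_j})$ converges in law to some $(\mu,\Sigma)$. Convexity gives $\mathrm{KL}(f\Vert\mathbb Eg_{V_j})\le\mathcal E(V_j)\to0$. Passing to the limit in characteristic functions, we obtain $\mathbb E\,\mathcal N(\mu,\Sigma)=P_X$.

The function $\log\det$ is upper semicontinuous, and its positive part is uniformly integrable along the sequence. Thus
$$
\mathbb E\log\det\Sigma\ge\limsup_j\mathbb E\log\det\Sigma_{V_j}>-\infty.
$$
By (1), $(\mu,\Sigma)$ is a Gaussianizing label of cost at most $I_\infty$. Apply this to a minimizing sequence.

3) Let $J$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Regard $V_n=(J,W_n,X^{J-1})$ as a label of $X_J$. Then $I(X_J;V_n)=\frac1nI(X^n;W_n)$.

Conditional laws of a Gaussian are Gaussian, and moment matching minimizes the divergence to a Gaussian. The chain rule therefore gives $\mathcal E(V_n)\le\frac1n\mathcal E(W_n)$, and the argument of 2) applies. ∎

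## III. When the Generating Label Is Cheapest

Our converses use a function of $x$ whose mean bounds the entropy of every Gaussian.

**Lemma 1 (Certificate).** Let $\psi$ be integrable under every nondegenerate Gaussian $g$. Suppose that $\mathbb E_g\psi\ge h(g)$ for all such $g$, with equality at $g_1,\dots,g_K$. Then $T$ is cheapest.

*Proof.* If $W$ is Gaussianizing, then $h(X|W)=\mathbb E\,h(g_W)\le\mathbb E\psi(X)=h(X|T)$. ∎

### A. Scalar GMMs

**Theorem 1 (Components on a parabola).** Let $d=1$. If $\mu_k=a+b\sigma_k+c\sigma_k^2$ for every $k$, where $bc\ge0$, then $T$ is cheapest.

*Proof.* Translate so that $a=0$. We build a certificate that is tight on the whole curve $\mu=b\sigma+c\sigma^2$.

*Building blocks.* For $n\ge1$, let
$$
m_n(t)=\int_0^\infty x^{n-1}\varphi_1(x-t)\,dx,
$$
a positive and strictly increasing function. Both $m_n(t)$ and $m_n(-t)$ solve $y''+ty'=(n-1)y$, so their Wronskian is a multiple of $\varphi_1$. Evaluation at $t=0$ gives
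$$
m_n'(t)m_n(-t)+m_n(t)m_n'(-t)=(n-1)!\,\varphi_1(t).\tag{3}
$$
Define
$$
q_n(x)=\frac{|x|^{n-1}\bigl(m_n(-b)\mathbf 1_{x>0}-m_n(b)\mathbf 1_{x<0}\bigr)}{(n-1)!\,\varphi_1(b)},\qquad n\ge1.
$$
Let $q_0$ be the distribution $\mathrm{p.v.}(1/x)-A\delta_0$, where $A=\sqrt{2\pi}\int_0^be^{r^2/2}dr$.

By homogeneity, $(q_n*\varphi_{\sigma^2})(\sigma t)=\sigma^{n-1}V_n(t)$ for all $n\ge0$, where
$$
V_0(t)=e^{-t^2/2}\int_b^te^{r^2/2}dr,\qquad
V_n(t)=\frac{m_n(t)m_n(-b)-m_n(-t)m_n(b)}{(n-1)!\,\varphi_1(b)}.
$$
Every $V_n(t)$ has the sign of $t-b$. Moreover $V_n'(b)=1$, by (3) when $n\ge1$.

*The certificate.* Expand
$$
e^{bc\sigma+c^2\sigma^2/2}=\sum_{n\ge0}\alpha_n\sigma^n.
$$
Since $bc\ge0$, all $\alpha_n$ are nonnegative, and $\alpha_0=1$. Cauchy's estimate at radius $\sqrt n$ gives $\alpha_n\le C^n/\sqrt{n!}$. Also $m_n(\pm b)\le C^n\sqrt{n!}$. Hence $\sum_{n\ge1}\alpha_n|q_n(x)|\le Ce^{C|x|}$.

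Let $\psi$ be a primitive of $e^{-cx}\sum_{n\ge0}\alpha_nq_n$. It equals $\log|x|-A\mathbf 1_{x>0}$ plus a continuous function of at most exponential growth. Thus $u(\mu,s)=(\psi*\varphi_s)(\mu)$ is well defined and satisfies $u_s=\frac12u_{\mu\mu}$. Completing the square gives, with $s=\sigma^2$,
$$
u_\mu(\mu,s)=e^{-c\mu+c^2s/2}\sum_{n\ge0}\alpha_n\sigma^{n-1}V_n\!\Bigl(\frac{\mu-cs}{\sigma}\Bigr).
$$
This has the sign of $\mu-\gamma(s)$, where $\gamma(s)=b\sigma+cs$. So $u(\cdot,s)$ is minimized at $\gamma(s)$. At that point $u_\mu=0$ and
$$
u_{\mu\mu}=e^{-bc\sigma-c^2s/2}\,\sigma^{-2}\sum_n\alpha_n\sigma^n=\frac1s.
$$
It follows that $\frac{d}{ds}u(\gamma(s),s)=\frac1{2s}$. After adding a constant to $\psi$, we have $u(\mu,s)\ge\frac12\log(2\pi es)$, with equality on the curve. Lemma 1 completes the proof. ∎

Three components with distinct variances lie on exactly one parabola $\mu=a+b\sigma+c\sigma^2$. The condition $bc>0$ therefore defines an open set of three-component mixtures, and it allows arbitrarily large overlap.

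**Example 1 (Laplace source).** For $b=c=0$, the certificate is $\log|x|$ plus a constant, and it also applies to continuous scale mixtures with integrable log-scale. A Laplace variable is $\sigma Z$ with $\sigma^2$ exponential. Its Gaussianization rate is therefore
$$
I(X;\sigma)=\tfrac12(1+\gamma_{\mathrm E}-\log\pi)\approx0.216\text{ nats},
$$
where $\gamma_{\mathrm E}$ is Euler's constant.

### B. Multivariate GMMs

**Theorem 2 (Common covariance or two components).** In every dimension, $T$ is cheapest if all $\Sigma_k$ are equal, or if $K=2$.

*Proof.* Let $W$ be Gaussianizing. Suppose first that $\Sigma_k=\Sigma$ for all $k$. For each vector $v$,
$$
\mathbb E\exp\bigl(t\,v^{\mathsf T}\mu_W+\tfrac12t^2v^{\mathsf T}\Sigma_Wv\bigr)
=\mathbb Ee^{t\,v^{\mathsf T}X}
\le\exp\bigl(C|t|+\tfrac12t^2v^{\mathsf T}\Sigma v\bigr).
$$
Letting $t\to\infty$ for a countable dense set of $v$ shows that $\Sigma_W\preceq\Sigma$ almost surely. The claim follows from (1).

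Now let $K=2$. After an invertible linear map, both covariances are diagonal. Each coordinate of $X$ is a mixture of two scalar Gaussians, and $W$ Gaussianizes it. If the two variances agree, the first case applies to that coordinate. Otherwise the two points $(\sigma_k,\mu_k)$ lie on a line $\mu=a+b\sigma$, and Theorem 1 applies. By Hadamard's inequality,
$$
\mathbb E\log\det\Sigma_W\le\sum_i\mathbb E\log(\Sigma_W)_{ii}\le\sum_i\mathbb E\log(\Sigma_T)_{ii}=\mathbb E\log\det\Sigma_T.\qquad∎
$$

**Theorem 3 (Small overlap).** For all $K$ and $d$, there is $\beta_{K,d}>0$ such that $T$ is cheapest whenever $\int\sqrt{g_jg_k}\le\beta_{K,d}$ for all $j\ne k$.

*Proof.* See Appendix A. ∎

## IV. Better Labels and Their Limits

### A. Merging Components

By Theorem 2, two components on their own never admit a cheaper label. A wider third component can change this, however small its weight.

**Proposition 2 (Effect of a wider component).** Fix $m\in\mathbb R$ and $S>1$. For all sufficiently small $\varepsilon>0$, every scalar GMM whose components include $\mathcal N(-\varepsilon,1)$, $\mathcal N(\varepsilon,1)$ and $\mathcal N(m,S)$ satisfies $\Gamma(X)<I(X;T)$, whatever its weights.

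*Proof.* Taylor's theorem in $\varepsilon$ gives, uniformly in $x$,
$$
\bigl|\tfrac12\varphi_{1/2}(x+\varepsilon)+\tfrac12\varphi_{1/2}(x-\varepsilon)-\varphi_{1/2+\varepsilon^2}(x)\bigr|\le C\varepsilon^4\varphi_{S-1/2}(x-m).
$$
Convolving with $\varphi_{1/2}$, we obtain
$$
\tfrac12\mathcal N(-\varepsilon,1)+\tfrac12\mathcal N(\varepsilon,1)+C\varepsilon^4\mathcal N(m,S)=\mathcal N(0,1+\varepsilon^2)+r*\varphi_{1/2},
$$
where $r\ge0$ has mass $C\varepsilon^4$. Substitute a small multiple of this identity into $f$. This changes $\mathbb E\log\sigma_W^2$ by the same multiple of $\log(1+\varepsilon^2)-C\varepsilon^4\log(2S)$, which is positive. ∎

Large savings come from merging almost all of the mass into one Gaussian.

**Lemma 2 (Merging).** Let $d=1$, $0<v<s$ and $0<\eta<1$. Suppose $f=f_0*\varphi_v$ for a density $f_0\ge(1-\eta)\varphi_{s-v}$. Then there is a Gaussianizing label with $\sigma_W^2=s$ with probability $1-\eta$, and $\sigma_W^2=v$ otherwise. It satisfies
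$$
I(X;W)\le\frac12\log\frac{\operatorname{Var}X}{s}+\frac\eta2\log\frac sv.
$$

*Proof.* Write $f_0=(1-\eta)\varphi_{s-v}+\eta r$, where $r$ is a density. Then
$$
f=(1-\eta)\varphi_s+\eta\int\varphi_v(\cdot-y)\,r(y)\,dy.
$$
Apply (1) and $h(X)\le\frac12\log(2\pi e\operatorname{Var}X)$. ∎

By (2), this label meets the Shannon lower bound, and hence $R(D)$, for all $D\le v$.

**Proposition 3 (Saving almost $\log K$).** For every large $K$, there is a scalar GMM with at most $K$ components such that
$$
I(X;T)\ge\log K-2\log\log K-C,\qquad\Gamma(X)\le1/K.
$$

*Proof.* Put $L=\log K$, $J=\lfloor K/2\rfloor-1$, $\Delta=L/J$, $v=(L\Delta)^2$ and $\rho=e^{-L^2/4}$. For $s\in\{1,2\}$, completing the square and applying Poisson summation give, uniformly in $x$,
$$
\Delta\sum_{j\in\mathbb Z}\varphi_s(j\Delta)\varphi_v(x-j\Delta)=(1+O(\rho))\,\varphi_{s+v}(x).\tag{4}
$$
Let
$$
\nu=\Delta\sum_{|j|\le J}\varphi_1(j\Delta)\delta_{j\Delta}+2\rho\,\varphi_2.
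$$
Since $\varphi_1\le\sqrt2\rho\,\varphi_2$ outside $[-L,L]$, (4) yields
$$
(1-C\rho)\varphi_{1+v}\le\nu*\varphi_v\le(1+C\rho)\varphi_{1+v}+2\rho\,\varphi_{2+v}.
$$
Take $f=\nu*\varphi_{2v}/\nu(\mathbb R)$. Then $\nu(\mathbb R)=1+O(\rho)$ and $\operatorname{Var}X=1+2v+O(\rho)$. Lemma 2 applies with $s=1+2v$ and $\eta=O(\rho)$. It gives $\Gamma(X)=O(\rho\log K)\le1/K$.

The same label shows that $h(X)\ge h(X|W)=\frac12\log(2\pi e)+o(1)$. Since $h(X|T)=\frac12\log(4\pi ev)+o(1)$ and $\sqrt v=L^2/J$, the bound on $I(X;T)$ follows. ∎

### B. A Sharp Power Law

We now fix $K$ and ask how small $\Gamma(X)$ can be relative to $I(X;T)$.

**Theorem 4 (Sharp power law).** Let $K\ge3$ and $d\ge1$.

1. There is $c_{K,d}>0$ such that every $K$-component GMM on $\mathbb R^d$ satisfies
$$
c_{K,d}\,I(X;T)^K\le\Gamma(X)\le I(X;T).
$$
2. There are $K$-component GMMs $X_\varepsilon$ on $\mathbb R^d$, with fixed weights, such that as $\varepsilon\downarrow0$,
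$$
I(X_\varepsilon;T)=\Theta(\varepsilon^2),\qquad\Gamma(X_\varepsilon)=\Theta(\varepsilon^{2K}).
$$

The proof uses three lemmas. The first shows that $f$ is within $O(\Gamma)$ of a single Gaussian. Pinsker's inequality alone would give $O(\sqrt\Gamma)$, which would double the exponent.

Parametrize Gaussians as $G_\xi=\mathcal N(\mu,\Sigma)$ with $\xi=(\mu,\Sigma-I)$. Let $|\xi|$ be the Euclidean norm of the entries, and let $U=\{|\xi|\le\frac12\}$. The formula
$$
\int\sqrt{G_\xi G_0}=\frac{(\det\Sigma)^{1/4}}{\det\bigl((\Sigma+I)/2\bigr)^{1/2}}\,e^{-\mu^{\mathsf T}(\Sigma+I)^{-1}\mu/4}\tag{5}
$$
shows that each set $\{\xi:\int\sqrt{G_\xi G_0}\ge t\}$ with $t>0$ is compact. In particular, the overlap is bounded away from $1$ outside any neighborhood of $\xi=0$.

**Lemma 3 (Distance to a Gaussian).** There is a Gaussian $g$ with $\|f-g\|_1\le C_d\,\Gamma(X)$.

*Proof.* Let $W$ be optimal, so that $\Gamma=\mathbb E\,\mathrm{KL}(g_W\Vert f)$. Choose $w$ with $\mathrm{KL}(g_w\Vert f)\le\Gamma$, and change coordinates so that $g_w=G_0$. Write $g_W=G_\xi$, with $\xi$ random. Pinsker's inequality and the triangle inequality give $\mathbb E\|G_\xi-G_0\|_1^2\le8\Gamma$.

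We also have $\min(1,|\xi|)\le C_d\|G_\xi-G_0\|_1$. Near $0$, this holds because the first derivatives of $G_\xi$ are linearly independent. Elsewhere it follows from (5). Hence $\mathbb E\min(1,|\xi|^2)\le C_d\Gamma$.

Let $\bar\xi=\mathbb E[\xi\mathbf 1_{\xi\in U}]$. Then $\bar\xi\in U$ and $|\bar\xi|^2\le C_d\Gamma$. By a second-order Taylor expansion on $U$, both $f=\mathbb EG_\xi$ and $G_{\bar\xi}$ lie within $C_d\Gamma$ of $G_0+\bar\xi\cdot\nabla_\xi G_\xi|_{\xi=0}$ in $L^1$. Take $g=G_{\bar\xi}$. ∎

**Lemma 4 (Uniform inverse bound).** For a scalar $K$-component GMM, put $\delta_k=\min\{1,|\mu_k|+|\sigma_k^2-1|^{1/2}\}$. Then
$$
\max_k\pi_k\delta_k^{2K}\le C_K\|f-\varphi_1\|_1,
$$
where $C_K$ depends only on $K$.

*Proof.* See Appendix B. ∎

**Lemma 5 (Quadrature with one wide component).** For $K\ge3$, there are $S>1$, distinct points $y_1,\dots,y_{K-1}$ and positive weights such that
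$$
Y\sim\sum_{k<K}\pi_k\delta_{y_k}+\pi_K\,\mathcal N(0,S)
$$
has the same moments as $Z$ through order $2K-1$.

*Proof.* See Appendix C. ∎

*Proof of Theorem 4.*

*Lower bound.* Change coordinates so that the Gaussian in Lemma 3 is $G_0$. Put
$$
\delta_k=\min\Bigl\{1,\ \max_{\|v\|=1}\bigl(|v^{\mathsf T}\mu_k|+|v^{\mathsf T}\Sigma_kv-1|^{1/2}\bigr)\Bigr\}.
$$
For each $k$, project onto a maximizing direction. Projection contracts the $L^1$ distance, so Lemma 4 gives $\pi_k\delta_k^{2K}\le C\,\Gamma$.

Let $F=\{k:\delta_k>\frac12\}$ and $\pi_F=\sum_{k\in F}\pi_k$, and set $q=(1-\pi_F)G_0+\sum_{k\in F}\pi_kg_k$. For $k\notin F$, we have $\mathrm{KL}(g_k\Vert G_0)\le C_d\delta_k^2$. Using $-(1-x)\log(1-x)\le x$, we obtain
$$
\begin{aligned}
I(X;T)\le\sum_k\pi_k\mathrm{KL}(g_k\Vert q)
&\le C_d\sum_{k\notin F}\pi_k\delta_k^2+\sum_{k\in F}\pi_k\Bigl(1+\log\frac1{\pi_k}\Bigr)\\
&\le C\sum_k\bigl(\pi_k\delta_k^{2K}\bigr)^{1/K}\le C\,\Gamma^{1/K}.
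\end{aligned}
$$
All constants depend only on $K$ and $d$.

*Sharpness.* It suffices to treat $d=1$, since independent Gaussian coordinates can be appended. Let $X_\varepsilon=\varepsilon Y+Z$, with $Y$ from Lemma 5 independent of $Z$. This is a $K$-component GMM of variance $1+\varepsilon^2$, and
$$
I(X_\varepsilon;T)\le I(X_\varepsilon;Y)\le\varepsilon^2/2.
$$
Since $K\ge3$, its components include $\mathcal N(\varepsilon y_1,1)$ and $\mathcal N(\varepsilon y_2,1)$, whose $L^1$ distance is of order $\varepsilon$. Pinsker's inequality then gives $I(X_\varepsilon;T)=\Theta(\varepsilon^2)$.

The function $\pi_K\varphi_S-\varphi_1$ has the sign of $y^2-y_0^2$ for some $y_0>0$. Hence
$$
\omega(y):=\frac{y^2-y_0^2}{(2K)!}\,\bigl(\pi_K\varphi_S(y)-\varphi_1(y)\bigr)\prod_{k<K}(y-y_k)^2
$$
satisfies $0\le\omega(y)\le Ce^{-y^2/(4S)}$.

Given a bounded smooth function $\Psi$, interpolate it by a polynomial of degree at most $2K-1$, once at each of $\pm y_0$ and twice at each $y_k$. The polynomial has the same mean under $Y$ and $Z$, and the remainder vanishes at the atoms of $Y$. The Hermite remainder formula gives
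$$
\mathbb E\Psi(Y)-\mathbb E\Psi(Z)=\int\Psi^{(2K)}(\zeta_y)\,\omega(y)\,dy,\qquad|\zeta_y|\le|y|+C.
$$

Take $\Psi(y)=\varphi_{1/2}(x-\varepsilon y)$ and put $f_0(x)=\mathbb E\Psi(Y)$. The function $\varphi_{1/2}^{(2K)}$ is bounded, and it is positive outside a bounded interval. Therefore, for small $\varepsilon$ and all $x$,
$$
f_0(x)-\varphi_{1/2+\varepsilon^2}(x)\ge-C\varepsilon^{2K}\int_{\varepsilon|y|\ge|x|-C}\omega(y)\,dy\ge-C\varepsilon^{2K}e^{-x^2}.
$$
Thus $f_0\ge(1-C\varepsilon^{2K})\varphi_{1/2+\varepsilon^2}$. Lemma 2 with $v=\frac12$ and $s=\operatorname{Var}X_\varepsilon$ yields $\Gamma(X_\varepsilon)=O(\varepsilon^{2K})$. Part 1) gives the matching lower bound. ∎

**Example 2 (Three components).** The law $\frac16\delta_{-1}+\frac16\delta_1+\frac23\mathcal N(0,2)$ has the same moments as $\mathcal N(0,\frac53)$ through order five. After rescaling, it satisfies Lemma 5 with $S=\frac65$. Hence
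$$
\tfrac16\mathcal N(-\varepsilon,1)+\tfrac16\mathcal N(\varepsilon,1)+\tfrac23\mathcal N(0,1+2\varepsilon^2)
$$
has $I(X;T)=\Theta(\varepsilon^2)$ and $\Gamma(X)=\Theta(\varepsilon^6)$.

### C. Total Rate Beyond the Fully Active Interval

The cheapest label need not minimize the total rate. The next result applies even when $K=2$.

**Theorem 5 (Strict improvement of GRM).** Let $d=1$ and $\min_k\sigma_k^2<D<\sum_k\pi_k\sigma_k^2$. Then some Gaussianizing label $W$ satisfies $R_W(D)<R_T(D)$.

*Proof.* Let $\theta_W$ be the water level of a Gaussianizing label $W$ at distortion $D$. Put $\ell_\theta(s)=\log(\theta/s)+s/\theta-1$ for $s<\theta$, and $\ell_\theta(s)=0$ otherwise. The maximum of $\log y-y/\theta$ over $0<y\le s$ is attained at $\min(s,\theta)$. So (2) can be written as
$$
R_W(D)=\max_{\theta>0}\Bigl\{h(X)-\tfrac12\log(2\pi\theta)-\frac D{2\theta}+\tfrac12\mathbb E\,\ell_\theta(\sigma_W^2)\Bigr\},
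$$
with the maximum at $\theta_W$. It suffices to find $W$ with $\mathbb E\ell_\theta(\sigma_W^2)<\mathbb E\ell_\theta(\sigma_T^2)$ at $\theta=\theta_W$.

After a translation, let $\mathcal N(0,S)$ be a widest component and $\mathcal N(m,s)$ a narrowest one. Then $s<\theta_T<S$. Fix $\theta_T<S_1<S_2<S$ and put $v=s/2$. Choose $\delta>0$ with $2\delta\,\ell_\theta(v)<\ell_\theta(s)$ for all $\theta$ near $\theta_T$.

Polynomials times a fixed Gaussian are dense in $C_0(\mathbb R)$. Applying this to $\varphi_v(\cdot-m)/\varphi_{S-v}$ gives a polynomial $P$ with
$$
|\varphi_v(\cdot-m)-P\varphi_{S_2-v}|\le\delta\,\varphi_{S-v}.
$$
Hence $r=\varphi_v(\cdot-m)-P\varphi_{S_2-v}+\delta\varphi_{S-v}$ is nonnegative and has mass at most $2\delta$.

The function $P\varphi_{S_2-v}$ is a linear combination of derivatives of $\varphi_{S_2-v}$. It therefore equals $(\widetilde P\varphi_{S_2-S_1})*\varphi_{S_1-v}$ for some polynomial $\widetilde P$. For every $B$,
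$$
\varphi_s(\cdot-m)+B\varphi_S=r*\varphi_v+\bigl[\widetilde P\varphi_{S_2-S_1}+(B-\delta)\varphi_{S-S_1}\bigr]*\varphi_{S_1}.
$$
Fix $B$ so large that the bracket is nonnegative.

For small $\eta>0$, substitute $\eta$ times this identity into $f$, and let $W$ be the resulting label. For $\theta$ near $\theta_T$, we have $\ell_\theta(S)=\ell_\theta(S_1)=0$, so
$$
\mathbb E\ell_\theta(\sigma_W^2)-\mathbb E\ell_\theta(\sigma_T^2)\le\eta\bigl(2\delta\,\ell_\theta(v)-\ell_\theta(s)\bigr)<0.
$$
Finally, $\theta_W\to\theta_T$ as $\eta\downarrow0$, because $\theta\mapsto\mathbb E\min(\sigma_T^2,\theta)$ is strictly increasing below $S$. ∎

## V. Conclusion and Future Work

The label cost of GRM is the least possible for two components, for a common covariance, and for sufficiently small overlap. With $K\ge3$ components, the same conditional Gaussianity can be obtained at a rate as low as order $I(X;T)^K$, and in fixed dimension no lower. A cheaper label necessarily has an infinite alphabet, so it gives up the finite simulation kernel of GRM.

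We have not characterized all mixtures for which $T$ is cheapest, even for $K=3$, and we have no formula for $\Gamma$ when it is not. The constants $\beta_{K,d}$ and $c_{K,d}$ are not explicit. We do not know whether they can be chosen independently of $d$.

## Appendix A: Proof of Theorem 3

Suppose all pairwise overlaps are at most $\beta$. Here $o(1)$ denotes a quantity that vanishes as $\beta\to0$, uniformly for fixed $K$ and $d$. We show that $\psi_0=-\log\sum_jg_j$ is nearly a certificate, and then correct it.

For each $k$, fix an affine map $a_k$ that sends $g_k$ to $G_0$. Let $U_k$ be the set of Gaussians that $a_k$ sends to some $G_\xi$ with $\xi\in U$, and use $\xi$ as a coordinate on $U_k$. The sets $A_k=\{x:g_k(x)>g_j(x)\text{ for all }j\ne k\}$ satisfy
$$
\int_{A_k^c}g_k\le K\beta,\qquad\int_{A_k}g_j\le\beta\quad(j\ne k).\tag{6}
$$
Define
$$
\Lambda(g)=\mathbb E_g\psi_0-h(g)=\int g\log\frac{g}{\sum_jg_j}.
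$$

*Near a component.* On $U$, the ratio $G_\xi/G_0$ and its first two derivatives in $\xi$ are bounded in $L^2(G_0)$. Hence, for any function $e$,
$$
\|g\mapsto\mathbb E_ge\|_{C^2(U_k)}\le C\|e\|_{L^2(g_k)}.\tag{7}
$$
We have $\Lambda(g)=\mathrm{KL}(g\Vert g_k)-\mathbb E_ge_k$, where $e_k=\log(1+\sum_{j\ne k}g_j/g_k)$. Since $\log^2(1+y)\le C\sqrt y$, we get $\|e_k\|^2_{L^2(g_k)}\le CK\beta$. So $\Lambda$ is within $o(1)$ of $\mathrm{KL}(\cdot\Vert g_k)$ in $C^2(U_k)$. The latter function is uniformly convex on $U_k$, with zero value and gradient at $g_k$.

*Away from the components.* Let $g\notin\bigcup_kU_k$. Jensen's inequality gives
$$
\Lambda(g)\ge-2\log\sum_j\int\sqrt{gg_j}.
$$
If every term of the sum is at most $1/(2K)$, the sum is at most $\frac12$.

Otherwise, say the $k$th term exceeds $1/(2K)$. By (5), this term is at most $1-\kappa$ for some $\kappa=\kappa(d)>0$, and $a_k$ sends $g$ into a fixed compact family of Gaussians. That family is uniformly absolutely continuous with respect to $G_0$, so (6) gives $\int_{A_k^c}g=o(1)$. For $j\ne k$,
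$$
\int\sqrt{gg_j}\le\Bigl(\int_{A_k^c}g\Bigr)^{1/2}+\Bigl(\int_{A_k}g_j\Bigr)^{1/2}=o(1).
$$
In both cases $\Lambda(g)\ge\kappa'>0$ for small $\beta$, where $\kappa'$ depends only on $d$.

*Correction.* The density $G_0$ and the first derivatives of $G_\xi$ at $0$ are linearly independent. Choose bounded functions $\chi_i$ biorthogonal to them, and put
$$
\psi=\psi_0+\sum_{k,i}z_{k,i}\,\mathbf 1_{A_k}\cdot(\chi_i\circ a_k).
$$
Consider the linear map from $(z_{k,i})$ to the values and gradients, at $g_1,\dots,g_K$, of the mean of the added term. By (6) and (7), it is within $o(1)$ of the identity. We can therefore choose $z_{k,i}=o(1)$ so that $\mathbb E_g\psi-h(g)$ has zero value and gradient at every $g_k$.

By (7), this function remains convex on each $U_k$, so it is nonnegative there. Outside these sets it is at least $\kappa'-o(1)$. Lemma 1 applies. ∎

## Appendix B: Proof of Lemma 4

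We use two facts about scalar Gaussians.

**Fact 1.** A nontrivial linear combination of $n$ Gaussian densities with distinct variances has at most $2(n-1)$ real zeros [16]. By perturbing the variances, any linear combination of $n$ Gaussian densities has at most $2(n-1)$ sign changes.

**Fact 2.** Let $F_n=\sum_{k=1}^Kw_{k,n}p_{k,n}-p_0$, where $w_{k,n}>0$ and $p_0,p_{k,n}$ are Gaussian densities. Suppose the parameters of each $p_{k,n}$ converge to those of a nondegenerate Gaussian $p_k$, and $p_1\ne p_0$. Then, for every open interval $J$,
$$
\liminf_n\|F_n\|_{L^1(J)}/w_{1,n}>0.
$$

*Proof of Fact 2.* For a Gaussian $p$, let $L_p=\frac d{dx}-p'/p$. For a polynomial $P$, we have $L_p(Pp)=P'p$. If $\tilde p\ne p$, then $L_p(P\tilde p)=(P'+lP)\tilde p$ with $l$ a nonzero affine function. In that case the degree rises by at most one, and a nonzero polynomial stays nonzero.

Let $E=\{k:p_k=p_1\}$ and $w_n=\sum_{k\in E}w_{k,n}$. List the other indices, including $0$, as $j_0,\dots,j_r$, and set $p_{0,n}=p_0$. The operator
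$$
\mathcal L_n=L_{p_{j_r,n}}^{2^r}\cdots L_{p_{j_1,n}}^{2}L_{p_{j_0,n}}
$$
annihilates every $p_{j_i,n}$. Hence $\mathcal L_nF_n/w_n$ converges locally uniformly to a nonzero polynomial times $p_1$.

The coefficients of $\mathcal L_n$ are convergent polynomials. If $F_n/w_n\to0$ in $L^1(J)$ along a subsequence, then $\mathcal L_nF_n/w_n\to0$ as distributions on $J$, a contradiction. Since $w_n\ge w_{1,n}$, the claim follows. ∎

Suppose Lemma 4 fails. Then there is a sequence of mixtures with $\|f-\varphi_1\|_1=o(A)$, where $A=\max_k\pi_k\delta_k^{2K}$. Put $t_k=\sigma_k^2-1>-1$. Convolution with $\varphi_1$ gives
$$
\Bigl\|\sum_k\pi_k\varphi_{2+t_k}(\cdot-\mu_k)-\varphi_2\Bigr\|_1=o(A).
$$
Pass to a subsequence along which each $(\mu_k,t_k)$ converges or tends to infinity, each $\pi_k\delta_k^{2K}/A$ converges, and the ordering of the $\delta_k$ is fixed. Let $B$ be the set of indices with $(\mu_k,t_k)\to0$, and let $J=(0,1)$.

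*Step 1: discarding the other components.* A component that tends to infinity eventually has $\pi_k\le A$, and its density tends to zero on $J$. It contributes $o(A)$ in $L^1(J)$. Fact 2, applied to the remaining components, gives $\pi_k=o(A)$ for each one with a finite nonzero limit. Therefore
$$
\sum_{k\in B}\pi_k\varphi_{2+t_k}(\cdot-\mu_k)-\varphi_2=o(A)\quad\text{in }L^1(J).
$$

*Step 2: moments.* Define $H_j$ by $e^{\mu z+tz^2/2}=\sum_jH_j(\mu,t)z^j$, so that $H_j(\lambda\mu,\lambda^2t)=\lambda^jH_j(\mu,t)$. For $k\in B$, Taylor's theorem and the heat equation give, uniformly on $J$,
$$
\varphi_{2+t_k}(\cdot-\mu_k)=\sum_{j\le2K}(-1)^jH_j(\mu_k,t_k)\varphi_2^{(j)}+O(\delta_k^{2K+1}).
$$
Here $\pi_k\delta_k^{2K+1}=o(A)$. The functions $\varphi_2^{(j)}$ are linearly independent on $J$, so
$$
\sum_{k\in B}\pi_kH_j(\mu_k,t_k)-\mathbf 1_{j=0}=o(A),\qquad0\le j\le2K.\tag{8}
$$
The case $j=0$ shows that the total weight outside $B$ is $o(A)$.

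*Step 3: rescaling.* The indices with $\lim\pi_k\delta_k^{2K}/A>0$ thus all lie in $B$. Among them, choose an index $*$ with the largest $\delta_k$, and write $\delta=\delta_*$. Let $B'=\{k\in B:\delta_k\le\delta\}$. For $k\in B\setminus B'$ and $j\le2K$,
$$
\pi_k|H_j(\mu_k,t_k)|\le C\pi_k\delta_k^{2K}\delta^{j-2K}=o(\pi_*\delta^j).
$$
Also $A=O(\pi_*\delta^j)$. So (8) holds with $B'$ in place of $B$ and with right-hand side $o(\pi_*\delta^j)$.

Divide by $\delta^j$ and compare moment generating functions. It follows that
$$
F=\sum_{k\in B'}\pi_k\,\varphi_{2+t_k/\delta^2}(\cdot-\mu_k/\delta)-\varphi_2
$$
has moments $o(\pi_*)$ of every order up to $2K$.

By Fact 1, $F$ has at most $2K$ sign changes. Choose a polynomial $P$ of degree at most $2K$, with unit coefficient norm, such that $PF\ge0$. Then $\int|P||F|=o(\pi_*)$. Along a subsequence, $P$ converges to a nonzero polynomial, so $\|F\|_{L^1(J')}=o(\pi_*)$ on some open interval $J'$.

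The components of $F$ have means in $[-1,1]$ and variances in $[1,3]$, so we may assume that they converge. Since $|\mu_*/\delta|+|t_*/\delta^2|^{1/2}=1$, the limit of component $*$ differs from $\varphi_2$. This contradicts Fact 2. ∎

## Appendix C: Proof of Lemma 5

Let $r_n$ be the maximum of $\int P^2\varphi_S\big/\int P^2\varphi_1$ over nonzero polynomials of degree at most $n$. For $S\ge1$, we have $S^n\le r_n\le C_nS^n$. Fix $S>1$ so large that $r_{K-1}>r_{K-2}$, and set $\pi_K=1/r_{K-1}<1$. Define
$$
\mathcal M(P)=\int P\,(\varphi_1-\pi_K\varphi_S).
$$
The form $\mathcal M(P^2)$ is positive definite in degree at most $K-2$. It is positive semidefinite in degree at most $K-1$, and vanishes at some monic $Q$ of degree $K-1$. By the Cauchy–Schwarz inequality, $Q$ is orthogonal to all polynomials of lower degree.

Positive definiteness in degree $K-2$ yields a Gauss rule for $\mathcal M$ that is exact through degree $2K-3$. Its nodes are the $K-1$ distinct real zeros $y_k$ of $Q$, and its weights $\pi_k$ are positive. The rule is also exact on $Q^2$, since both sides vanish, and hence through degree $2K-2$.

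Finally, $\mathcal M$ is symmetric under $y\mapsto-y$, and so is its Gauss rule. Both therefore vanish on $y^{2K-1}$. Exactness through degree $2K-1$ is the assertion of the lemma. ∎
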